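# One Forecast-Free Policy Delivers Every Realizable Storage Service of Deferrable Demand up to a Factor Linear in Rate Asymmetry

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask which storage services a collection of deferrable loads can deliver in real time. The loads draw continuously adjustable power and have arbitrary arrival times, deadlines, demands and power limits. We assume that the nominal power of each load lies between the fractions $1/\kappa$ and $1-1/\kappa$ of its limit. A storage service is any set of power signals that the operator may stop at any moment. We give an explicit convex set that contains every service a causal policy can realize, even a policy that knows all future arrivals. We then construct a single policy that tracks this entire set after scaling by $1/(45\kappa)$. The policy knows neither the service, nor the future signal, nor any load before it arrives. No such policy can guarantee a fraction above $2/\kappa$, so the dependence on $\kappa$ is optimal up to a constant.

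## I. INTRODUCTION

An aggregator that sells the flexibility of deferrable loads must decide in advance which power adjustments it will accept, and must then follow them as they are revealed. Each load is present for a limited time only. Energy held for the grid must therefore be passed repeatedly from departing loads to others, some of which have not yet arrived.

Madjidian, Roozbehani and Dahleh [1] studied which ideal batteries can be emulated in this way by a uniform stream of identical loads. They found that with finite power limits there is no largest such battery, because different batteries require conflicting energy allocations. They proposed devices with state-dependent rates as a next step. In [2] they gave policies for the same stream, and listed other devices, heterogeneous loads and uncertain arrivals as open directions.

In this paper, we treat these three questions together. We describe the storage services that an arbitrary collection can deliver, up to a factor that depends only on how unequal the upward and downward power margins of a load can be. This asymmetry is measured by the number $\kappa\ge 2$ in the abstract. The electric vehicles in the example of [2] have $\kappa=3$.

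There are three contributions.

1. Every causally realizable service that can be stopped at will lies in an explicit set $\mathbb K$, and one parameter-free policy tracks all of $\mathbb K/(45\kappa)$ without forecasts (Theorems 1 and 2). The factor does not depend on the horizon, the number of loads, their sizes, their window lengths or the arrival pattern.
2. Without a forecast of the arrivals, no policy can guarantee a fraction above $2/\kappa$, even for a single known battery (Theorem 3).
3. If the bounds defining $\mathbb K$ fall by at most a factor $\Gamma$ within the length of the longest window, the same policy tracks a fraction $1/(45\kappa(1+\Gamma))$ of every signal that a fully clairvoyant scheduler can track (Corollary 2).

The characterization is approximate, and we do not claim that the constant 45 is the best possible.

*Related work*

The closest works are [1] and [2]. For a fluid stream of identical loads, [1] gives a necessary condition for emulating a battery, and [2] gives a sufficient one, using a policy tuned to the ratio of the battery's rates. For that stream their constants are much better than ours. Our outer bound compares two futures that share a past, an idea taken from [1, Lemma 2]. The inner bound is the main new result. Loads without power limits were treated in [3].

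When the whole signal is known, aggregate flexibility has an exact description by generalized polymatroids, with two inequalities for each subset of time slots [4]. Inner approximations for a known collection can be computed by linear programming [5], [6]. Causal scheduling cannot attain the clairvoyant set in general [7]. The resulting cost is studied in [8], and real-time feedback on the remaining flexibility in [9]. Deadline scheduling with resource augmentation [10] treats supply as an upper limit and gives the scheduler extra speed. Here the signal must be matched exactly, and the power limits are unchanged.

For devices that are always present, linear allocation rules are given in [11] and a priority rule in [12]. Discharge-only fleets are characterized exactly in [13], [14], by a curve of the same form as our capacity function. Splitting a known signal among permanent symmetric batteries, up to a constant, is an instance of the K-divisibility theorem of Brudnyi and Krugljak [15]. We do not use that theorem, but it suggested our geometric layers. Our result can be viewed as a causal counterpart for devices that come and go. The last step of the proof is a busy-period argument of the kind used in network calculus [16].

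*Notation*

We write $x_+=\max(x,0)$ and $[x]_a^b=\max(a,\min(x,b))$. Statements about derivatives hold almost everywhere.

## II. HETEROGENEOUS DEFERRABLE CONSUMPTION

Load $i$ has a window $(\tau_i,\tau_i+T_i)$, an energy demand $E_i$ and a finite power limit $\overline P_i$. An *admissible* consumption $p_i$ vanishes outside the window and satisfies

$$0\le p_i(t)\le \overline P_i,\qquad \int_{\mathbb R} p_i(t)\,dt=E_i. \tag{1}$$

The nominal consumption $p_i^{\rm nom}$ equals $P_{0,i}=E_i/T_i$ on the window and zero elsewhere. We assume $0<P_{0,i}<\overline P_i$, since otherwise the load has no flexibility. The energy *stored* in the load is

$$y_i(t)=\int_{-\infty}^t \big(p_i(v)-p_i^{\rm nom}(v)\big)\,dv .$$

A *collection* is any family of loads such that each bounded interval meets finitely many windows. We set $\overline T=\sup_i T_i$, which may be infinite.

The *margin* of load $i$ is $m_i=\min(P_{0,i},\overline P_i-P_{0,i})$. Every $m_i$-Lipschitz function $y_i$ that vanishes outside the window comes from an admissible consumption. Some of our results use the following assumption, where $\kappa\geq 2$.

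$\mathcal A_1$: $\overline P_i\le\kappa m_i$ for all $i$.

A *signal* is a locally integrable function $w$ on $[0,\infty)$, and $\chi(t)=\int_0^t w(v)\,dv$ is the energy it requests. Fix a horizon $H\in(0,\infty]$. An admissible schedule *tracks* $w$ if

$$\sum_i y_i(t)=\chi(t),\qquad 0\le t<H. \tag{2}$$

The aggregate consumption then exceeds its nominal value by exactly $w$. Any allocation with $\sum_i y_i(0)=0$ may be prepared before the service starts.

A *policy* $\mu$ assigns an admissible schedule to each signal in its domain, and $\mathbb W(\mu)$ is the set of signals that it tracks. We distinguish two levels of information.

- The policy is *causal* if, for every $s$, the schedule up to time $s$ depends on $w$ only through its values before $s$. It may use the data of all loads, including future ones.
- The policy is *forecast-free* if, in addition, the schedule up to time $s$ depends on the collection only through the loads with $\tau_i<s$. Thus the data of a load are learned when it arrives.

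## III. STORAGE EMULATION

A set of signals $\mathbb S$ is a *storage service* if it is closed under stopping:

$$w\in\mathbb S,\ s\ge0\quad\Longrightarrow\quad w\,\mathbf 1_{[0,s)}\in\mathbb S. \tag{3}$$

As in [1], a policy $\mu$ *realizes* $\mathbb S$ if $\mathbb S\subset\mathbb W(\mu)$, and $\mathbb S$ is *realizable* if some causal policy realizes it.

The basic example is the ideal battery

$$\mathbb B(C,\overline W,\underline W)=\{w:\ -\underline W\le w(t)\le\overline W,\ |\chi(t)|\le C/2\ \text{ for all } t\}.$$

Condition (3) also holds if the nonnegative rate limits depend on time or on $\chi$, as proposed in [1, Remark 3]. It holds if the total throughput is limited, and it is preserved by sums and unions of services. It can fail if the signal has ramp limits, or if $\chi$ must return to zero by a given time. Corollary 2 covers such cases under a further assumption on the loads.

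Our goal is to describe all realizable services, and to find out how much of them can be delivered without forecasts.

## IV. CAPACITY BOUNDS

This section states the results. The policy is described in Section V, and the proofs are in the appendix.

Let

$$\rho_i(t)=\big(\min(t-\tau_i,\ \tau_i+T_i-t)\big)_+$$

be the distance from $t$ to the outside of the window of load $i$. For $\delta\in[0,\infty]$, define the *capacity functions*

$$R_t(\delta)=\sum_i\overline P_i\min(\delta,\rho_i(t)),\qquad r_t(\delta)=\sum_i m_i\min(\delta,\rho_i(t)). \tag{4}$$

Both involve only the loads present at time $t$. Under $\mathcal A_1$ we have $R_t\le\kappa r_t$.

*Proposition 1:* If $w$ belongs to a realizable storage service, then

$$|\chi(t)-\chi(s)|\le R_t(t-s),\qquad 0\le s\le t<H. \tag{5}$$

▽

Condition (5) tests one interval at a time. It ignores the cumulative effect of a long oscillating signal and the need to pass energy between loads. The next result shows that, with margins in place of power limits, these effects cost only a constant factor.

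*Theorem 1:* There is a forecast-free policy $\mu^\star$ with the following property. For every collection and every signal, its schedule is admissible, and for every $t\ge0$,

$$\Big|\chi(t)-\sum_i y_i(t)\Big|\le\max\left\{|\chi(t)|-\frac{r_t(\infty)}{45},\ \ \max_{\substack{0\le s\le t\\ t-s\le\overline T}}\Big(|\chi(t)-\chi(s)|-\frac{r_t(t-s)}{45}\Big)\right\}. \tag{6}$$

▽

Theorem 1 does not need $\mathcal A_1$. Every load is served on time whatever the signal does. If too much is requested, or too few loads arrive, the energy mismatch is at most the excess in (6). It vanishes again whenever that excess does. Since the statement holds for each collection, it also holds along each sample path of a random arrival process.

Let $\mathbb K$ be the convex set of signals such that

$$|\chi(t)|\le R_t(\infty)\quad\text{and}\quad|\chi(t)-\chi(s)|\le R_t(t-s)$$

whenever $0\le s\le t<H$ and $t-s\le\overline T$.

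*Theorem 2:* Suppose $\mathcal A_1$ holds. Then every realizable storage service is contained in $\mathbb K$, and

$$\frac1{45\kappa}\,\mathbb K\subset\mathbb W(\mu^\star). \tag{7}$$

▽

The conflicts identified in [1] therefore have a bounded cost. Take any family of realizable services, each with its own policy and its own initial allocation. Their convex hull lies in $\mathbb K$. After scaling by $1/(45\kappa)$, the policy $\mu^\star$ delivers that whole convex hull from the nominal allocation, without being told which service is in use. Moreover, $R_t$ is additive over the loads, so collections are merged by adding their capacity functions.

For a given device, the result gives a formula for the size that can be offered.

*Corollary 1:* Suppose $\mathcal A_1$ holds. For a storage service $\mathbb S$, set

$$\omega(s,t)=\sup_{w\in\mathbb S}|\chi(t)-\chi(s)|,\qquad \eta=\inf\frac{R_t(t-s)}{\omega(s,t)},$$

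where the infimum is over $0\le s<t<H$ with $\omega(s,t)>0$. Let $\beta>0$. If $\beta>\eta$, no causal policy realizes $\beta\mathbb S$. If $\beta\le\eta/(45\kappa)$, then $\mu^\star$ realizes $\beta\mathbb S$. ▽

*Remark 1 (Non-uniform rates):* Up to the factor $45\kappa$, a device matters only through the largest net energy that it can move in each interval. To this accuracy, Corollary 1 decides which of the state-dependent rate profiles of [1, Remark 3] can be offered.

The factor $\kappa$ cannot be avoided.

*Theorem 3:* Let $H=\infty$, $\kappa\ge2$ and $\beta>2/\kappa$. There are two collections satisfying $\mathcal A_1$ and an ideal battery $\mathbb B$ such that $\mathbb B$ is realizable on each collection, but no forecast-free policy realizes $\beta\mathbb B$ on both. ▽

The largest fraction that can be guaranteed without arrival forecasts thus lies between $1/(45\kappa)$ and $2/\kappa$.

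We finally compare with a scheduler that also knows the signal. Let $\mathbb W_{\rm cl}$ be the set of signals tracked by some admissible schedule. We use the following assumption.

$\mathcal A_2$: $R_s(\delta)\le\Gamma R_t(\delta)$ for all $\delta>0$ and all $0\le s\le t<H$ with $t-s\le\overline T$.

*Corollary 2:* Suppose $\mathcal A_1$ and $\mathcal A_2$ hold. Then

$$\frac1{45\kappa}\,\mathbb K\subset\mathbb W(\mu^\star)\subset\mathbb W_{\rm cl}\subset(1+\Gamma)\,\mathbb K .$$

▽

*Remark 2 (Periodic arrivals):* Consider identical loads arriving periodically on $\mathbb R$ at rate $\lambda$, and put $M=\min(\delta,T/2)$. The number of arrivals in an interval differs from $\lambda$ times its length by at most one. Applying this to the level sets of the summand in (4) gives

$$|R_t(\delta)-\lambda\overline PM(T-M)|\le\overline PM.$$

If $\lambda T\ge6$, then $\lambda(T-M)\ge3$, so $\mathcal A_2$ holds with $\Gamma=2$. By additivity, it holds with $\Gamma=2$ for any finite union of such streams, however different their time scales.

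*Remark 3 (Value of knowing the signal):* Without $\mathcal A_2$, no causal policy can guarantee a fixed fraction of $\mathbb W_{\rm cl}$, even for $\kappa=2$. Let $H=\infty$ and $L\ge1$, and let all loads have $\overline P_i=2m_i$. Take large loads of margin 2 on $(nL,(n+1)L)$, $n\ge0$, and small loads of margin $1/L$ on $((n-1)L,(n+1)L)$, $n\ge1$.

Given $w\in\mathbb B(2,1,1)$, let the $n$th small load store $\chi(nL)\rho_i(t)/L$. Together the small loads hold the piecewise linear interpolant of $\chi$. The remainder is 2-Lipschitz and vanishes at multiples of $L$, so the large loads can hold it. Hence $\mathbb B(2,1,1)\subset\mathbb W_{\rm cl}$. However, $R_L(1)=2/L$, so by Proposition 1 the service $\beta\mathbb B(2,1,1)$ is realizable only if $\beta\le2/L$.

## V. THE CASCADE POLICY

The policy $\mu^\star$ has two parts. The first turns the changing population into a fixed sequence of virtual batteries, which we call layers. The second divides the signal among the layers.

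*Layers*

For $\theta\ge0$ and $k\in\mathbb Z$, define

$$F_t(\theta)=\sum_{i:\rho_i(t)>0}m_i\Big(1-\frac{\theta}{\rho_i(t)}\Big)_+,\qquad \theta_k(t)=\min\{\theta\ge0:F_t(\theta)\le3^k\}. \tag{8}$$

If the margin of each load is spread uniformly over $[0,\rho_i(t)]$, then $F_t(\theta)$ is the margin lying above $\theta$. Layer $k$ consists of the margin between $\theta_k$ and $\theta_{k-1}$. The share of load $i$ assigned to it is

$$\gamma_{ik}=\frac{\min(\rho_i,\theta_{k-1})-\min(\rho_i,\theta_k)}{\rho_i} \tag{9}$$

inside the window, and zero outside. Set

$$q_k=2\cdot3^{k-1},\qquad \sigma=\frac25,\qquad b_k(t)=\frac{\theta_k(t)-\theta_{k+1}(t)}5 .$$

Note that $\sum_{j\le k}q_j=3^k$. Layer $k$ has a state $z_k$, and we require that

$$z_k\text{ is }\sigma\text{-Lipschitz},\qquad |z_k|\le b_k,\qquad z_k(t)=0\ \text{ for }t\le0. \tag{10}$$

The loads are scheduled by

$$y_i=m_i\sum_k\gamma_{ik}z_k. \tag{11}$$

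Lemma 2 shows that (11) is admissible for all states satisfying (10), and that layer $k$ holds the energy $q_kz_k$. Layer $k$ is thus a battery with the constant rate limit $\sigma q_k$ and the varying energy limits $\pm q_kb_k(t)$. All transfers caused by arrivals and departures are carried out by the motion of the shares.

*Cascade*

Let

$$u_k=\chi-\sum_{j\le k}q_jz_j \tag{12}$$

be the requested energy that is not held by the layers up to $k$. Each layer moves at full speed toward what the slower layers leave over, within its energy limits:

$$g_k=\big[u_{k-1}/q_k\big]_{-b_k}^{b_k},\qquad \dot z_k=\sigma\,\mathrm{sgn}(g_k-z_k)\quad\text{whenever }z_k\ne g_k. \tag{13}$$

Lemma 4 shows that (10), (12) and (13) have a unique solution. Together with (11), this defines $\mu^\star$.

Two features make the cascade work. First, the energy limit of a layer never moves faster than the layer itself, so a full layer stays full while energy is waiting. Second, each layer is twice as fast as all slower layers together, so it makes progress even when they all move the wrong way.

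## VI. SUMMARY

For deferrable loads with rate asymmetry at most $\kappa$, we described all causally realizable storage services, up to a factor $45\kappa$, by inequalities over time intervals. One forecast-free policy attains this bound for all services at once, and every forecast-free policy loses a factor of at least $\kappa/2$ in the worst case. Under the slow-variation assumption $\mathcal A_2$, the same inequalities also describe the clairvoyant flexibility set, up to a factor $45\kappa(1+\Gamma)$. The best numerical constant remains open.

## Appendix

Four lemmas establish the properties of the construction in Section V.

*Lemma 1:* The thresholds $\theta_k(t)$ are nonincreasing in $k$, are at most $\overline T/2$, and vanish for all large $k$ at each $t$. If $\theta_k(t)>0$, then $F_t(\theta_k(t))=3^k$. Each $\theta_k$ is 1-Lipschitz, and hence each $b_k$ is $\sigma$-Lipschitz.

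*Proof:* The function $F_t$ is finite, continuous and nonincreasing. It vanishes for $\theta\ge\max_i\rho_i(t)$, and this maximum is at most $\overline T/2$. This gives all claims except the Lipschitz bounds.

Let $h=|t-t'|$ and $\theta\ge0$. If $\rho_i(t')>\theta+h$, then $\rho_i(t)>\theta$ because $\rho_i$ is 1-Lipschitz, and

$$\frac{\theta+h}{\rho_i(t')}\ge\frac{\theta+h}{\rho_i(t)+h}\ge\frac\theta{\rho_i(t)} .$$

Therefore $F_{t'}(\theta+h)\le F_t(\theta)$, so $\theta_k(t')\le\theta_k(t)+h$. Exchanging $t$ and $t'$ completes the proof. ∎

*Lemma 2:* If the states $z_k$ satisfy (10), then the schedule (11) is admissible, and $\sum_i y_i=\sum_kq_kz_k$.

*Proof:* The shares are nonnegative, and $\sum_k\gamma_{ik}\le1$. Since $|z_k(t)|\le\sigma|t|$, the series (11) converges absolutely.

Fix $i$. We have $\gamma_{ik}=0$ unless $\theta_k<\rho_i$, and by telescoping,

$$\sum_{k:\theta_k<\rho_i}b_k\le\frac{\rho_i}5 . \tag{14}$$

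The numerator in (9) is 2-Lipschitz and at most $\rho_i$. Inside the window, $\gamma_{ik}$ is therefore locally Lipschitz, with $|\dot\gamma_{ik}|\le3/\rho_i$. Also, $\dot\gamma_{ik}=0$ almost everywhere on $\{\theta_k\ge\rho_i\}$, because $\gamma_{ik}$ vanishes on that set.

Consider the partial sum $Y=\sum_{|k|\le n}\gamma_{ik}z_k$. Inside the window,

$$|\dot Y|\le\sigma\sum_k\gamma_{ik}+\frac3{\rho_i}\sum_{k:\theta_k<\rho_i}b_k\le\frac25+\frac35=1 .$$

By (14), $|Y|\le\rho_i/5$, so $Y$ tends to zero at both ends of the window. Thus $Y$ is 1-Lipschitz on $\mathbb R$. Letting $n\to\infty$ shows that $y_i$ is $m_i$-Lipschitz and vanishes outside the window. Hence it is admissible.

If $\theta_k(t)>0$, then Lemma 1 gives

$$\sum_im_i\gamma_{ik}=F_t(\theta_k)-F_t(\theta_{k-1})=3^k-3^{k-1}=q_k .$$

If $\theta_k(t)=0$, then $b_k(t)=0$ and so $z_k(t)=0$. Summing (11) over $i$ proves the identity. ∎

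*Lemma 3:* Let $b\ge0$ be $\sigma$-Lipschitz on $[0,\infty)$, let $f$ be continuous, and set $g=[f]_{-b}^b$. There is a unique $\sigma$-Lipschitz function $z$ with $z(0)=0$ and $\dot z=\sigma\,\mathrm{sgn}(g-z)$ on $\{z\ne g\}$. Its values on $[0,t]$ depend only on $f$ and $b$ on $[0,t]$. Moreover:

(a) $|z|\le b$.

(b) If $z'$ is the solution for the input $f'$ and the same $b$, then $\sup_{[0,t]}|z-z'|\le\sup_{[0,t]}|f-f'|$.

(c) If $s<t$, $f>z$ on $(s,t]$, and $z(t)<b(t)$, then $z(t)-z(s)=\sigma(t-s)$.

*Proof:* The solutions of $\dot z_n=\sigma[n(g-z_n)]_{-1}^1$, $z_n(0)=0$, are $\sigma$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $z$. In a neighborhood of a point where $g>z$, we have $\dot z_n=\sigma$ for all large $n$ in the subsequence, so $\dot z=\sigma$ there. The case $g<z$ is symmetric. This proves existence.

Let $z,z'$ be any solutions for $f,f'$, and let $d=\sup_{[0,t]}|f-f'|$. Then $|g-g'|\le d$ on $[0,t]$. Where $z-z'>d$, we have $g-z<g'-z'$. Hence either $g<z$ and $\dot z=-\sigma$, or $g'>z'$ and $\dot z'=\sigma$. In both cases $\dot z\le\dot z'$, so $z-z'$ cannot exceed $d$. By symmetry we obtain (b), uniqueness, and the dependence on the past only.

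Where $z>b$, we have $z>g$, so $\dot z=-\sigma\le\dot b$. Since $z(0)\le b(0)$, this gives $z\le b$. The lower bound in (a) is symmetric.

For (c), let $v\in[s,t)$ be the smallest time such that $z<b$ on $(v,t]$. On this interval $g\ge\min(f,b)>z$, so $z(t)-z(v)=\sigma(t-v)$. Since $b$ is $\sigma$-Lipschitz,

$$b(v)-z(v)\ge b(t)-z(t)>0.$$

Continuity and the minimality of $v$ now force $v=s$. ∎

*Lemma 4:* For every collection and signal, the system (10), (12), (13) has a unique solution. The resulting policy is forecast-free.

*Proof:* Let $\|\cdot\|$ be the supremum norm on $[0,t]$. Take two families $(z_j)$ and $(z'_j)$ that satisfy (10) for all indices and (13) for all indices above $-n$. By (12),

$$\|u_{-n}-u'_{-n}\|\le2\sigma t\,3^{-n}.$$

For $k>-n$, Lemma 3(b) gives $q_k\|z_k-z'_k\|\le\|u_{k-1}-u'_{k-1}\|$, and hence $\|u_k-u'_k\|\le2\|u_{k-1}-u'_{k-1}\|$. Therefore

$$\|u_k-u'_k\|\le2\sigma t\,2^k\,(2/3)^n,\qquad k\ge-n. \tag{15}$$

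Letting $n\to\infty$ proves uniqueness.

For existence, set $z_j^n=0$ for $j\le-n$, and define $z_k^n$ for $k>-n$ recursively by (13) and Lemma 3. By (15), each $u_k^n$ converges locally uniformly as $n\to\infty$. So does each $z_k^n=(u_{k-1}^n-u_k^n)/q_k$. The limits satisfy (10). They satisfy (12) by dominated convergence, and (13) by Lemma 3(b).

On $[0,t]$, every $z_k^n$ depends only on $\chi$ and the thresholds on $[0,t]$, and the same holds for the limit. The thresholds and shares on this interval involve only loads with $\tau_i<t$. ∎

### A. Proof of Proposition 1

Let a causal policy realize the service. Let $y_i$ and $y_i'$ be its schedules for $w$ and for the stopped signal $w\mathbf 1_{[0,s)}$. By (1), the difference $y_i-y'_i$ is $\overline P_i$-Lipschitz. It vanishes outside the window of load $i$, and by causality it vanishes at $s$. Hence

$$|y_i(t)-y'_i(t)|\le\overline P_i\min(t-s,\rho_i(t)).$$

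Both signals are tracked, so the differences $y_i(t)-y'_i(t)$ sum to $\chi(t)-\chi(s)$. This gives (5). ∎

### B. Proof of Theorem 1

By Lemmas 2 and 4, $\mu^\star$ is forecast-free and its schedules are admissible. Fix $t\ge0$. The mismatch at time $t$ is

$$D=\chi(t)-\sum_kq_kz_k(t).$$

The right side of (6) is nonnegative, as the choice $s=t$ shows. By uniqueness, replacing $w$ by $-w$ reverses the sign of every $z_k$. We may therefore assume $D>0$.

We first compare the layers with $r_t$. For $\rho>0$ and $M=\min(\delta,\rho)$,

$$\int_0^\delta(1-\theta/\rho)_+\,d\theta=M-\frac{M^2}{2\rho}\ge \frac M2.$$

Also, $F_t(\theta)\le3^{j+1}$ for $\theta\ge\theta_{j+1}(t)$. Thus, for every $k$ and every finite $\delta\ge0$,

$$\frac{r_t(\delta)}2\le\int_0^\delta F_t(\theta)\,d\theta\le3^{k+1}\delta+\sum_{j>k}3^{j+1}\big(\theta_j(t)-\theta_{j+1}(t)\big).$$

Multiplying by $2/45$ gives

$$\frac{r_t(\delta)}{45}\le\sigma3^{k-1}\delta+\sum_{j>k}q_jb_j(t). \tag{16}$$

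*Case 1: $z_j(t)=b_j(t)$ for all $j$.* Take $\delta=\max_i\rho_i(t)$ in (16) and let $k\to-\infty$. This yields

$$\frac{r_t(\infty)}{45}\le\sum_jq_jb_j(t)=\chi(t)-D,$$

which implies (6).

*Case 2: some layer is not full at time $t$.* Since $z_j(t)=b_j(t)=0$ for large $j$, there is a largest $k$ with $z_k(t)<b_k(t)$. Then

$$u_k(t)=D+\sum_{j>k}q_jb_j(t)>0 .$$

The function $u_k$ is continuous and $u_k(0)=0$. Let $s<t$ be its last zero before $t$. On $(s,t]$ we have $u_{k-1}/q_k-z_k=u_k/q_k>0$. Lemma 3(c) therefore gives

$$z_k(t)-z_k(s)=\sigma(t-s). \tag{17}$$

Each $z_j$ with $j<k$ decreases by at most $\sigma(t-s)$ on $[s,t]$, and $q_k-\sum_{j<k}q_j=3^{k-1}$. Using (12) and then (16),

$$\begin{aligned}\chi(t)-\chi(s)&=u_k(t)+\sum_{j\le k}q_j\big(z_j(t)-z_j(s)\big)\\&\ge D+\sum_{j>k}q_jb_j(t)+\sigma3^{k-1}(t-s)\\&\ge D+\frac{r_t(t-s)}{45}.\end{aligned}$$

It remains to check that $t-s\le\overline T$. By (17), (10) and Lemma 1,

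$$\frac25(t-s)\le b_k(t)+b_k(s)\le\frac{\theta_k(t)+\theta_k(s)}5\le\frac{2\theta_k(t)+(t-s)}5 .$$

Hence $t-s\le2\theta_k(t)\le\overline T$, and (6) follows. ∎

### C. Proof of Theorem 2 (and Corollaries 1 and 2)

A signal that satisfies (5) lies in $\mathbb K$, since the choice $s=0$ gives $|\chi(t)|\le R_t(t)\le R_t(\infty)$. With Proposition 1, this proves the first claim of Theorem 2. If $w\in\mathbb K/(45\kappa)$, then $R_t\le\kappa r_t$ makes the right side of (6) zero for all $t<H$. This proves (7).

The set $\beta\mathbb S$ is a storage service, and all of its signals satisfy (5) if and only if $\beta\le\eta$. Proposition 1 then gives the first claim of Corollary 1. If $45\kappa\beta\le\eta$, then $45\kappa\beta\,\mathbb S\subset\mathbb K$, and (7) gives the second.

In Corollary 2, only the last inclusion remains to be shown. In any admissible schedule, $y_i$ is $\overline P_i$-Lipschitz and $|y_i|\le\overline P_i\rho_i$. Consequently,

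$$|y_i(t)-y_i(s)|\le\overline P_i\min\big(t-s,\ \rho_i(s)+\rho_i(t)\big).$$

If the schedule tracks $w$, summing over $i$ gives $|\chi(t)|\le R_t(\infty)$. For $t-s\le\overline T$ it also gives

$$|\chi(t)-\chi(s)|\le R_s(t-s)+R_t(t-s)\le(1+\Gamma)R_t(t-s).$$

Hence $w\in(1+\Gamma)\mathbb K$. ∎

### D. Proof of Theorem 3

Choose $0<W\le1/2$ and $0<\varepsilon\le2W$, and set

$$C=\kappa-2W,\qquad\Delta=\frac C{2W},\qquad L=\frac\kappa\varepsilon,\qquad t_*=L+1 .$$

Then $1\le\Delta\le L$. Let $\mathbb B=\mathbb B(C,W,W)$. Both collections contain the following loads, each with $\overline P_i=2m_i$:

- a slow load of margin $\varepsilon$ on $(0,\ t_*+2\kappa+L)$;
- a large load of margin $\kappa+2$ on $(0,t_*)$;
- large loads of margin $\kappa+2$ on $(t_*+2\kappa(n-1),\ t_*+2\kappa(n+1))$, for $n\ge1$.

Each collection also has a bridging load on $(L,\ t_*+2\kappa)$ with power limit $\kappa$. Its nominal power is $1$ in the first collection and $\kappa-1$ in the second. Both collections satisfy $\mathcal A_1$.

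*The battery is realizable.* Consider the first collection. Let the slow load store $o(t)$, which moves linearly from $0$ to $1-\kappa/2$ on $[0,L]$, stays there until $t_*+2\kappa$, and returns linearly to zero by its deadline. Then $|\dot o|\le\varepsilon$.

Every other load stores $a_i(\chi-o)$, with piecewise linear weights $a_i$ chosen as follows.

- The first large load has weight 1 on $[0,L]$, falling to 0 at $t_*$.
- The weight of the bridging load rises from 0 to 1 on $[L,t_*]$ and falls to 0 at its deadline.
- The weight of each later large load rises from 0 to 1 on the first half of its window and falls to 0 on the second half.

The weights sum to one for $t\ge0$, so this causal policy satisfies (2).

For $w\in\mathbb B$ we have $|\chi-o|\le\kappa$ and $|\dot a_i|\le1$. Hence the large loads have $|\dot y_i|\le W+\varepsilon+\kappa\le\kappa+2$. During the window of the bridging load,

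$$\chi-o\in[\,W-1,\ \kappa-1-W\,].$$

Its deviation $\dot y_i=a_iw+\dot a_i(\chi-o)$ therefore lies in $[-1,\kappa-1]$ while its weight rises. While its weight falls, $|\dot y_i|\le W+\kappa/(2\kappa)\le1$. So the schedule is admissible. For the second collection, replace $o$ by $-o$.

*No forecast-free policy suffices.* Suppose such a policy realizes $\beta\mathbb B$ on both collections. Put $s=t_*-\Delta\in[0,L]$, and let

$$w^\pm=\pm\beta W\,\mathbf 1_{[s,t_*]}\in\beta\mathbb B .$$

Apply $w^-$ to the first collection and $w^+$ to the second. Before time $s$ the two runs have the same signal and the same arrivals. The slow load therefore stores the same energy $\xi$ at time $s$ in both.

At time $t_*$, only the slow load and the bridging load can hold energy. The bridging load has been present for one time unit. It holds at least $-1$ in the first run and at most $1$ in the second. By (2),

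$$-\frac{\beta C}2\ge\xi-\varepsilon\Delta-1,\qquad\frac{\beta C}2\le\xi+\varepsilon\Delta+1 .$$

Subtracting gives

$$\beta\le\frac{2+2\varepsilon\Delta}{\kappa-2W}.$$

Since $\beta>2/\kappa$, this is false if first $W$ and then $\varepsilon$ are chosen small enough. ∎

## References

[1] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Battery capacity of deferrable energy demand," in *Proc. IEEE Conference on Decision and Control*, 2016. arXiv:1610.01973.

[2] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies," arXiv:1611.03765, 2016.

[3] A. Nayyar, J. Taylor, A. Subramanian, K. Poolla, and P. Varaiya, "Aggregate flexibility of a collection of loads," in *Proc. IEEE Conference on Decision and Control*, 2013.

[4] K. Mukhi, G. Loho, and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv:2503.23458, 2025.

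[5] L. Zhao, H. Hao, and W. Zhang, "Extracting flexibility of heterogeneous deferrable loads via polytopic projection approximation," in *Proc. IEEE Conference on Decision and Control*, 2016.

[6] F. Al Taha, T. Vincent, and E. Bitar, "An efficient method for quantifying the aggregate flexibility of plug-in electric vehicle populations," arXiv:2207.07067, 2022.

[7] A. Subramanian, M. Garcia, A. Domínguez-García, D. Callaway, K. Poolla, and P. Varaiya, "Real-time scheduling of deferrable electric loads," in *Proc. American Control Conference*, 2012.

[8] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," *IEEE Transactions on Automatic Control*, 2021.

[9] T. Li, S. H. Low, and A. Wierman, "Real-time flexibility feedback for closed-loop aggregator and system operator coordination," arXiv:2006.13814, 2020.

[10] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," *Algorithmica*, vol. 32, 2002.

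[11] H. Hao, B. Sanandaji, K. Poolla, and T. L. Vincent, "Aggregate flexibility of thermostatically controlled loads," *IEEE Transactions on Power Systems*, vol. 30, no. 1, 2015.

[12] M. Elsaadany and M. R. Almassalkhi, "Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits," arXiv:2606.01562, 2026.

[13] M. P. Evans, S. H. Tindemans, and D. Angeli, "A graphical measure of aggregate flexibility for energy-constrained distributed resources," *IEEE Transactions on Smart Grid*, 2020.

[14] S. Zachary, S. Tindemans, M. Evans, J. Cruise, and D. Angeli, "Scheduling of energy storage," arXiv:2006.16979, 2020.

[15] Yu. A. Brudnyi and N. Ya. Krugljak, *Interpolation Functors and Interpolation Spaces*, vol. I. North-Holland, 1991.

[16] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Transactions on Information Theory*, vol. 37, no. 1, 1991.
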